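# A short convergence proof for the ADMM for monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ and Csetnek proved that a variable metric ADMM for monotone inclusions in Hilbert spaces converges weakly to a primal-dual solution. We give a short, self-contained proof with no case distinctions. After one variable is shifted by one index, the algorithm is a forward-backward iteration in a semidefinite metric, and one fixed resolvent recovers what this metric does not measure. The argument covers all five cases of their two convergence theorems under a single weaker hypothesis. We also give a compact proof of their rate estimate for strongly monotone problems.

**Key Words.** monotone operators, ADMM, forward-backward iteration, variable metric, weak convergence

**AMS subject classification.** 47H05, 65K05, 90C25

## 1 Introduction and preliminaries

Many models in imaging and machine learning have the form

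$$\inf_{x\in\mathcal H}\{f(x)+g(Lx)+h(x)\},\tag{1}$$

with $f,g,h$ convex, $h$ smooth and $L$ linear. The optimality conditions of (1) are an instance of the monotone inclusion

$$0\in Ax+L^*B(Lx)+Cx.\tag{2}$$

Shefi and Teboulle [18] studied the alternating direction method of multipliers (ADMM) with semidefinite proximal terms for $h=0$. Banert, Boţ and Csetnek [1] added the smooth term and variable metrics. Boţ and Csetnek [3] extended the method to (2), obtaining a scheme that contains both the classical ADMM and primal-dual algorithms of Chambolle and Pock [8], Condat [10] and Vũ [20]. Their main result, [3, Theorem 7], gives weak convergence of the iterates under either of two assumptions. The case $C=0$ is treated separately in [3, Theorem 9], under any of three assumptions. We follow the numbering of the arXiv version of May 2017.

Another line of work reads splitting methods as proximal point iterations. This was done by Eckstein and Bertsekas [11] for the classical ADMM and by He and Yuan [13] for primal-dual methods. Closest to our argument are Bredies and Sun [6] and Sun, Yuan, Zhang and Zhao [19]. They write the ADMM with constant proximal terms and no forward step as a proximal point iteration in a semidefinite metric, and we borrow this reformulation.

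The general convergence theorems for such iterations do not give [3, Theorem 7]. Bredies, Chenchene, Lorenz and Naldi [5] and Xue [21] keep the metric fixed. Li, Rockafellar and Sun [14] work in finite dimensions, without a forward step. Lorenz, Marquardt and Naldi [15] also have no forward step, and require the increments of the metrics to be summable in operator norm. A nonincreasing sequence of metrics in infinite dimensions need not have this property.

Our aim is to show that no such general theory is needed. The degeneracy of the metric can be handled with the resolvent of $B$ alone, which does not depend on the iteration index. Section 2 contains the resulting proof. Section 3, which is independent of it, treats the rate estimate [3, Theorem 19].

We use the terminology of [2]. All Hilbert spaces are real. An operator $C:\mathcal H\to\mathcal H$ is $\eta$-cocoercive if $\langle Cx-Cx',x-x'\rangle\ge\eta\|Cx-Cx'\|^2$ for all $x,x'$. It is then monotone and $\eta^{-1}$-Lipschitz. We allow $\eta=+\infty$, meaning that $C=0$ and $1/\eta=0$.

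Let $\mathcal S_+(\mathcal H)$ be the set of bounded, self-adjoint, positive semidefinite linear operators on $\mathcal H$. We write $\|x\|_U^2=\langle x,Ux\rangle$, and $U\succcurlyeq V$ if $U-V\in\mathcal S_+(\mathcal H)$. If $A$ is maximally monotone and $U\succcurlyeq\alpha\,\mathrm{Id}$ with $\alpha>0$, then by Minty's theorem $(U+A)^{-1}$ is everywhere defined, single-valued and Lipschitz continuous.

We need two textbook facts (see [17, §104] and [2, 7]), whose proofs we include for completeness.

**(F1)** *Let $U_0\succcurlyeq U_1\succcurlyeq\cdots$ belong to $\mathcal S_+(\mathcal H)$. Then $\|U_k\|\le\|U_0\|$ and $\|U_kd\|^2\le\|U_0\|\,\|d\|_{U_k}^2$, and $(U_kd)_{k\ge0}$ converges strongly for every $d\in\mathcal H$.*

For $U\in\mathcal S_+(\mathcal H)$ one has $\|U\|=\sup_{\|d\|\le1}\|d\|_U^2$ and, by Cauchy–Schwarz, $\|Ud\|^2\le\|U\|\,\|d\|_U^2$. This gives the two bounds. For $j\ge k$ it also gives $\|U_kd-U_jd\|^2\le\|U_0\|(\|d\|^2_{U_k}-\|d\|^2_{U_j})$, so $(U_kd)$ is a Cauchy sequence.

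**(F2)** *Let $P$ be maximally monotone and let $F:\mathcal H\to\mathcal H$ be monotone and Lipschitz continuous. If $r_n\in(P+F)u_n$, $r_n\to0$ and $u_n\rightharpoonup u$, then $0\in(P+F)u$.*

For small $t>0$ the map $p\mapsto(\mathrm{Id}+tP)^{-1}(u-tFp)$ is a strict contraction. Its fixed point satisfies $t^{-1}(u-p)\in(P+F)p$. Hence $\langle r_n-t^{-1}(u-p),u_n-p\rangle\ge0$, and passing to the limit gives $p=u$.

## 2 The ADMM as a forward-backward iteration

### 2.1 Problem formulation, algorithm and reformulation

We work in the setting of [3, Problem 1 and Algorithm 3].

**Problem 1** Let $A:\mathcal H\rightrightarrows\mathcal H$ and $B:\mathcal G\rightrightarrows\mathcal G$ be maximally monotone operators on Hilbert spaces, let $C:\mathcal H\to\mathcal H$ be $\eta$-cocoercive with $\eta\in(0,+\infty]$, and let $L:\mathcal H\to\mathcal G$ be bounded and linear. We seek a *primal-dual solution* of (2), that is, a pair $(x,v)$ with

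$$-L^*v\in Ax+Cx\quad\text{and}\quad v\in B(Lx).\tag{3}$$

**Algorithm 2** Take $c>0$, $M_1^k\in\mathcal S_+(\mathcal H)$ and $M_2^k\in\mathcal S_+(\mathcal G)$ such that $cL^*L+M_1^k\succcurlyeq\alpha_k\mathrm{Id}$ for some $\alpha_k>0$. Starting from any $(x^0,z^0,y^0)\in\mathcal H\times\mathcal G\times\mathcal G$, set for $k\ge0$

$$x^{k+1}=(cL^*L+M_1^k+A)^{-1}\big[cL^*(z^k-c^{-1}y^k)+M_1^kx^k-Cx^k\big],\tag{4}$$

$$z^{k+1}=(\mathrm{Id}+c^{-1}M_2^k+c^{-1}B)^{-1}\big[Lx^{k+1}+c^{-1}y^k+c^{-1}M_2^kz^k\big],\tag{5}$$

$$y^{k+1}=y^k+c(Lx^{k+1}-z^{k+1}).\tag{6}$$

In view of (6), the first two updates say that

$$M_1^k(x^k-x^{k+1})+cL^*(z^k-Lx^{k+1})\in Ax^{k+1}+L^*y^k+Cx^k,\tag{7}$$

$$M_2^k(z^k-z^{k+1})\in Bz^{k+1}-y^{k+1}.\tag{8}$$

On $\mathcal H\times\mathcal G\times\mathcal G$ define

$$\begin{aligned}
T(x,z,y)&=(Ax\times Bz\times\{0\})+(L^*y,\,-y,\,z-Lx),\\
D(x,z,y)&=(Cx,\,0,\,0),\\
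W_k(x,z,y)&=\big(M_1^{k+1}x+L^*(y+cLx),\ M_2^kz,\ c^{-1}(y+cLx)\big).
\end{aligned}$$

The operator $T$ is the sum of a maximally monotone operator and a bounded skew linear one. So $T$ is monotone, and (F2) applies to $T+D$. The zeros of $T+D$ form the set

$$S=\{(x,Lx,v):(x,v)\text{ satisfies (3)}\}.$$

The operator $W_k$ is self-adjoint and positive semidefinite, with

$$\|(x,z,y)\|^2_{W_k}=\|x\|^2_{M_1^{k+1}}+\|z\|^2_{M_2^k}+c^{-1}\|y+cLx\|^2.\tag{9}$$

Finally, we shift the first variable by one index and set

$$u^k=(x^{k+1},z^k,y^k),\qquad s^k=y^k+cLx^{k+1}.$$

By (6),

$$s^k=y^{k+1}+cz^{k+1}\quad\text{and}\quad s^k-s^{k+1}=c(z^{k+1}-Lx^{k+2}).\tag{10}$$

**Lemma 3** *For every $k\ge0$,*

$$W_k(u^k-u^{k+1})\in Tu^{k+1}+Du^k.\tag{11}$$

**Proof.** By (10), the left-hand side equals

$$\big(M_1^{k+1}(x^{k+1}-x^{k+2})+cL^*(z^{k+1}-Lx^{k+2}),\ \ M_2^k(z^k-z^{k+1}),\ \ z^{k+1}-Lx^{k+2}\big).$$

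Thus the first component of (11) is (7) at index $k+1$, the second is (8), and the third is an identity. ∎

### 2.2 Convergence analysis

**Theorem 4** *Suppose that Problem 1 has a primal-dual solution. Put $N_k=M_1^k-\frac1{2\eta}\mathrm{Id}$, and suppose that $N_k\in\mathcal S_+(\mathcal H)$, $M_1^k\succcurlyeq M_1^{k+1}$ and $M_2^k\succcurlyeq M_2^{k+1}$ for all $k\ge0$. If there is $\alpha>0$ such that*

$$\alpha\|d\|^2\le\|d\|^2_{N_k}+\|Ld\|^2\qquad\text{for all }d\in\mathcal H,\ k\ge0,\tag{12}$$

*then the sequence $(x^k,z^k,y^k)_{k\ge0}$ of Algorithm 2 converges weakly to $(x,Lx,v)$ for some primal-dual solution $(x,v)$.*

For $\eta<+\infty$, [3, Theorem 7] is the same statement with (12) replaced by one of the following assumptions:

- (I) $N_k\succcurlyeq\alpha_1\mathrm{Id}$ for all $k$, with $\alpha_1>0$;
- (II) $L^*L\succcurlyeq\alpha\,\mathrm{Id}$ and $M_2^k\succcurlyeq\alpha_2\mathrm{Id}$ for all $k$, with $\alpha,\alpha_2>0$.

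Each of them implies (12).

**Proof.** Note that $W_k\succcurlyeq W_{k+1}$ by (9), and that $R=(c\,\mathrm{Id}+B)^{-1}$ is Lipschitz continuous.

*Step 1: descent.* Let $u=(x,Lx,v)\in S$, so that $-Du\in Tu$. By (11) and the monotonicity of $T$,

$$\langle W_k(u^k-u^{k+1}),u^{k+1}-u\rangle\ge\langle Cx^{k+1}-Cx,\,x^{k+2}-x\rangle\ge-\tfrac1{4\eta}\|x^{k+2}-x^{k+1}\|^2.$$

The second inequality is trivial if $C=0$. Otherwise it holds because, by cocoercivity, the middle term is at least $\eta a^2-a\|x^{k+2}-x^{k+1}\|$ with $a=\|Cx^{k+1}-Cx\|$.

Twice the left-hand side equals $\|u^k-u\|_{W_k}^2-\|u^{k+1}-u\|_{W_k}^2-\|u^{k+1}-u^k\|_{W_k}^2$. Hence, by (9),

$$\|x^{k+2}-x^{k+1}\|^2_{N_{k+1}}+\|z^{k+1}-z^k\|^2_{M_2^k}+\tfrac1c\|s^{k+1}-s^k\|^2\le\|u^k-u\|^2_{W_k}-\|u^{k+1}-u\|^2_{W_{k+1}}.\tag{13}$$

So $\|u^k-u\|_{W_k}$ converges, and the three terms on the left of (13) tend to $0$.

*Step 2: $(u^k)$ is bounded and $u^{k+1}-u^k\to0$.* By Step 1 and (9), the sequence $(s^k)$ is bounded and its increments tend to $0$. The same is then true of $(Rs^k)$. Now (8) and (10) give

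$$z^{k+1}=R\big(s^k+M_2^k(z^k-z^{k+1})\big),\qquad Lx^{k+2}=z^{k+1}+c^{-1}(s^{k+1}-s^k),\tag{14}$$

and $M_2^k(z^k-z^{k+1})\to0$ by Step 1 and (F1). Thus $z^{k+1}-Rs^k\to0$ and $Lx^{k+2}-Rs^k\to0$. Both properties therefore pass to $(z^k)$, to $(Lx^k)$ and to $y^k=s^k-cLx^{k+1}$.

They also pass to $(x^k)$. To see this, apply (12) at index $k+1$ to $d=x^{k+1}-x$, for which $\|d\|_{N_{k+1}}\le\|u^k-u\|_{W_k}$, and to $d=x^{k+2}-x^{k+1}$, for which $\|d\|_{N_{k+1}}\to0$.

*Step 3: the limit.* By (11), Step 2 and $\|W_k\|\le\|W_0\|$,

$$(T+D)u^{k+1}\ni W_k(u^k-u^{k+1})+Du^{k+1}-Du^k\to0.$$

By (F2), every weak sequential cluster point of $(u^k)$ lies in $S$. Let $u=(x,Lx,v)$ and $u'=(x',Lx',v')$ be two such points. By (F1), $W_k(u-u')$ has a strong limit $q$. By Step 1, the sequence

$$\|u^k-u'\|^2_{W_k}-\|u^k-u\|^2_{W_k}=\langle 2u^k-u-u',\,W_k(u-u')\rangle$$

converges. Along the two subsequences it tends to $\langle u-u',q\rangle$ and to $-\langle u-u',q\rangle$. Hence $\lim_k\|u-u'\|_{W_k}^2=\langle u-u',q\rangle=0$.

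By (9), it follows that $v+cLx=v'+cLx'$ and $\|x-x'\|_{N_k}\to0$. Since $v\in B(Lx)$ and $v'\in B(Lx')$, applying $R$ to the equality gives $Lx=Lx'$. Then $v=v'$, and $x=x'$ by (12).

The bounded sequence $(u^k)$ thus has exactly one weak sequential cluster point, so it converges weakly to an element of $S$. The sequence $(x^k,z^k,y^k)$ has the same weak limit. ∎

**Remark 5** (i) For $\eta=+\infty$, Theorem 4 contains [3, Theorem 9]. Each of the three cases of that result assumes either $M_1^k\succcurlyeq\alpha_1\mathrm{Id}$ for all $k$ or $L^*L\succcurlyeq\alpha\,\mathrm{Id}$, and so implies (12). The requirements $M_2^k\succcurlyeq\alpha_2\mathrm{Id}$ and $2M_2^{k+1}\succcurlyeq M_2^k$ made in [3] are therefore unnecessary.

(ii) Condition (12) cannot be omitted. For $\mathcal H=\mathcal G=\mathbb R$, $A=B=L=0$, $C=\eta^{-1}\mathrm{Id}$ and $M_1^k=\frac1{2\eta}\mathrm{Id}$, the update (4) reads $x^{k+1}=-x^k$. Conditions of this type are customary for the semi-proximal ADMM [12, 19]. To our knowledge, one also appears in the journal version of [1], together with further requirements on $M_2^k$.

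**Remark 6** (i) The proof of [3, Theorem 7] works with the unshifted iterates and a different Lyapunov function. It sums three inequalities, expands five inner products into fifteen squared norms and recombines them. It then treats (I) and (II) separately, builds four auxiliary sequences in a second product space to identify the cluster points, and quotes the variable metric Opial lemma of [9]. For $C=0$ three more cases and a second Lyapunov function follow.

Here the single inclusion (11) gives both the descent inequality, with one expansion, and the identification of the cluster points. No convergence lemma is quoted.

(ii) For constant metrics and $C=0$, Lemma 3 is the reformulation of [6, 19]. When $M_2^k=0$, the first identity in (14) is the classical relation between the ADMM iterate and the Douglas–Rachford variable $s^k$ (see [11]). The comparison of two cluster points is Opial's argument [16], adapted to variable metrics as in [3, 9, 15].

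What we add is the observation that (14) suffices to handle the degeneracy, even with variable metrics and a forward step. It replaces the case distinctions of [3]. It also replaces the factorization of the metric and the Lipschitz estimate for $(W_k+T)^{-1}$ on which [5, 15, 19] rely.

## 3 Convergence rates under strong monotonicity

We now prove [3, Theorem 19]. The Lyapunov function in this section is the one implicit in [3], which goes back to [4, 8]. The only change is that we write it as a sum of three squares, which shortens the computation.

**Problem 7** In Problem 1, let $C$ be monotone and $\mu$-Lipschitz continuous with $\mu\ge0$, instead of cocoercive. Let $A+C$ be $\gamma$-strongly monotone with $\gamma>0$, meaning that $A+C-\gamma\,\mathrm{Id}$ is monotone.

**Algorithm 8** Take positive numbers $\lambda,\tau_k,\sigma_k,\theta_k$ with $\mu\tau_1<2\gamma$, $\lambda\ge\mu+1$, $\sigma_0\tau_1\|L\|^2\le1$ and, for $k\ge0$,

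$$\theta_k=\big(1+\tau_{k+1}\lambda^{-1}(2\gamma-\mu\tau_{k+1})\big)^{-1/2},\qquad\tau_{k+2}=\theta_k\tau_{k+1},\qquad\sigma_{k+1}=\theta_k^{-1}\sigma_k.\tag{15}$$

Take bounded self-adjoint operators $M_2^k$ on $\mathcal G$ such that $U_k=\tau_kLL^*+M_2^k$ satisfies

$$U_k\succcurlyeq\sigma_k^{-1}\mathrm{Id},\qquad\tau_{k+1}^{-1}U_k\succcurlyeq\tau_{k+2}^{-1}U_{k+1}.\tag{16}$$

Starting from any $(x^0,z^0,y^0)\in\mathcal H\times\mathcal H\times\mathcal G$, set for $k\ge0$

$$\begin{aligned}
y^{k+1}&=(U_k+B^{-1})^{-1}\big[L(x^k-\tau_kz^k)+M_2^ky^k\big],\\
a^{k+1}&=(\mathrm{Id}+\lambda\tau_{k+1}^{-1}A^{-1})^{-1}\big[-L^*y^{k+1}+\lambda\tau_{k+1}^{-1}x^k-Cx^k\big],\\
z^{k+1}&=-L^*y^{k+1}+\theta_k\lambda^{-1}\big(L^*y^{k+1}+Cx^k+a^{k+1}\big),\\
x^{k+1}&=x^k-\tau_{k+1}\theta_k^{-1}\big(L^*y^{k+1}+z^{k+1}\big).
\end{aligned}$$

This is the accelerated algorithm of [3], with a name $a^{k+1}$ given to the value of the second resolvent.

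**Theorem 9** *Let $(x,v)$ be a primal-dual solution of Problem 7 and put $\kappa=\frac1{\sigma_0\tau_1}-\|L\|^2\ge0$. For all $n\ge1$, the iterates of Algorithm 8 satisfy*

$$\frac{\lambda\|x^n-x\|^2}{\tau_{n+1}^2}+\kappa\|y^n-v\|^2\le\frac{\lambda\|x^1-x\|^2}{\tau_2^2}+\frac{\|y^1-v\|^2_{U_1}}{\tau_2}+\frac{\|x^1-x^0\|^2}{\tau_1^2}+\frac2{\tau_1}\langle L(x^1-x^0),y^1-v\rangle.\tag{17}$$

*Furthermore $n\tau_n\to\lambda/\gamma$, and therefore $\|x^n-x\|=\mathcal O(1/n)$.*

**Proof.** For $k\ge1$ put

$$d^k=\frac{x^k-x^{k-1}}{\tau_k},\qquad p^k=d^k+L^*(y^k-v),\qquad Q_k=\frac{U_k}{\tau_{k+1}}-LL^*,$$

$$E_k=\lambda\tau_{k+1}^{-2}\|x^k-x\|^2+\|y^k-v\|^2_{Q_k}+\|p^k\|^2.$$

Since $\sigma_k\tau_{k+1}=\sigma_0\tau_1$, condition (16) gives $Q_k\succcurlyeq Q_{k+1}\succcurlyeq\kappa\,\mathrm{Id}$. So the left-hand side of (17) is at most $E_n$, while the right-hand side equals $E_1$. It suffices to show that $E_{k+1}\le E_k$.

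Fix $k\ge1$ and write $\tau=\tau_{k+1}$. The last two updates give $a^{k+1}=-\lambda d^{k+1}-L^*y^{k+1}-Cx^k$. The argument of the second resolvent is thus $a^{k+1}+\lambda\tau^{-1}x^{k+1}$, so $a^{k+1}\in Ax^{k+1}$ and

$$-\lambda d^{k+1}-L^*y^{k+1}+Cx^{k+1}-Cx^k\in(A+C)x^{k+1}.\tag{18}$$

The last update at index $k-1$ gives $-\tau_kz^k=\tau_kL^*y^k+\tau d^k$. The first update then reads $U_k(y^k-y^{k+1})+L(x^k+\tau d^k)\in B^{-1}y^{k+1}$, that is,

$$\tau Q_k(y^k-y^{k+1})+\tau L(p^k-p^{k+1})+Lx^{k+1}\in B^{-1}y^{k+1}.\tag{19}$$

Compare (18) with $-L^*v\in(A+C)x$ by strong monotonicity, and (19) with $Lx\in B^{-1}v$ by monotonicity. When we add the two inequalities, the terms $\pm\langle L(x^{k+1}-x),y^{k+1}-v\rangle$ cancel. Multiplying by $2/\tau$, we get

$$\begin{aligned}
\frac{2\gamma}\tau\|x^{k+1}-x\|^2\le{}&2\langle Q_k(y^k-y^{k+1}),y^{k+1}-v\rangle+2\langle p^k-p^{k+1},p^{k+1}-d^{k+1}\rangle\\
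&-\frac{2\lambda}\tau\langle d^{k+1},x^{k+1}-x\rangle+\frac2\tau\langle Cx^{k+1}-Cx^k,x^{k+1}-x\rangle.
\end{aligned}$$

By the identity $2\langle a-b,b\rangle=\|a\|^2-\|b\|^2-\|a-b\|^2$ and Young's inequality, the four terms on the right are at most, in this order,

$$\|y^k-v\|_{Q_k}^2-\|y^{k+1}-v\|^2_{Q_{k+1}},\qquad\|p^k\|^2-\|p^{k+1}\|^2+\|d^{k+1}\|^2,$$

$$\frac\lambda{\tau^2}\big(\|x^k-x\|^2-\|x^{k+1}-x\|^2\big)-\lambda\|d^{k+1}\|^2,\qquad\mu\|d^{k+1}\|^2+\mu\|x^{k+1}-x\|^2.$$

Since $\lambda\ge\mu+1$, and $\lambda\tau_{k+2}^{-2}=\lambda\tau^{-2}+2\gamma\tau^{-1}-\mu$ by (15), we obtain $E_{k+1}\le E_k$.

Finally, $t_k=1/\tau_k$ satisfies $t_{k+1}^2=t_k^2+(2\gamma t_k-\mu)/\lambda$ for $k\ge1$, and $2\gamma t_1>\mu$. Hence $t_k$ increases to $+\infty$ and $t_{k+1}/t_k\to1$. It follows that

$$t_{k+1}-t_k=\frac{2\gamma t_k-\mu}{\lambda(t_k+t_{k+1})}\to\frac\gamma\lambda,$$

so $t_n/n\to\gamma/\lambda$. ∎
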